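# On Approximating Minimal Quotas for the Core and Justified Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportionality axioms for approval-based multiwinner voting are normally stated for the Hare or the Droop quota, although many profiles admit a far smaller one. We study how closely an efficient rule can approach the smallest quota achievable with $k$ seats, when a group may claim any number of candidates that it can afford. For the core, we give a polynomial-time rule that uses $r\ge1$ extra seats and loses a factor of at most $4(k+r)/r$. Unless P = NP, this is optimal up to a constant factor, both for $r=\lceil\varepsilon k\rceil$ with small $\varepsilon$ and for $r=\lceil k^\delta\rceil$ with $0<\delta<1$. Weaker axioms turn out to be harder. With $\lceil\varepsilon k\rceil$ extra seats, the core and EJR+ admit constant factors, and FJR admits $\sqrt k$ up to logarithmic factors in the number of candidates. Unless P = NP, the exponent $1/2$ is optimal, EJR admits no factor polynomial in $k$, and JR admits no finite factor. For party-approval elections without extra seats, the core admits the factor 2, and no smaller constant unless P = NP.

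## 1 Introduction

In approval-based multiwinner voting, a group of voters is entitled to one seat for every quota of members it has. The axioms of proportionality differ in what the group may demand with these seats. They range from justified representation (JR), through extended and full justified representation (EJR and FJR), to the core. All of them usually take the quota to be $n/k$, for $n$ voters and $k$ seats.

A quota fixed in advance can be too generous to a bad committee. Suppose that 100 voters elect four candidates. Of these voters, 28 approve $a_1,\dots,a_4$, and three groups of 24 approve $b$, $c$ and $d$, respectively. The committee $\{a_1,\dots,a_4\}$ leaves 72 voters without a representative, yet it is in the core, since each small group misses the quota of 25. The committee $\{a_1,b,c,d\}$ stays in the core for every quota above 14.

Becker and Frank (2025) therefore proposed minimizing the quota on each instance. They showed that this is NP-hard for JR, EJR and EJR+, and that the standard rules can be far from optimal. They also noted that the core suffers from the fixed quota, and suggested weakly cohesive groups, which underlie FJR, for future study. Since then, Becker, Greger and Peters (2026) have proved that the core is non-empty at the quota $n/k$. We ask whether an efficient rule can achieve core stability at nearly the best quota that the given profile allows.

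With exactly $k$ seats, the answer is negative unless P = NP. We show that this obstacle is fragile: one percent more seats reduce the loss from almost $k$ to a constant. Equivalently, a rule with a fixed number of seats can compete with every slightly smaller committee. This fails for FJR, EJR and JR.

**Our Contributions.** Our main result is a rule whose committee of size $k+r$ is in the core and approximates the optimal core quota for $k$ seats within $4(k+r)/r$. A reduction shows that the order $k/r$ is necessary in the ranges given in Table 1. The rule rests on a structural fact: a small core quota is possible only if, outside a small pool of voters, every losing candidate has few supporters. As a consequence, on every profile the rule achieves a logarithmic factor for most committee sizes, without extra seats.

We then classify the other axioms. Along the chain core $\Rightarrow$ FJR $\Rightarrow$ EJR $\Rightarrow$ JR, the achievable factor deteriorates at every step. Finally, we determine the exact approximation threshold for the core in party-approval elections. All algorithms are deterministic. Their guarantees use the convention that the size of a claim is limited only by the size of the group (Section 4).

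| Axiom | Extra seats | Polynomial time | NP-hard |
|---|---|---|---|
| Core | $0$ | $k+1$ (Thm 5.1) | $k^{1-\delta}$ (Thm 5.3) |
| Core | $\lceil k^\delta\rceil$ | $O(k^{1-\delta})$ (Thm 5.1) | $\Omega(k^{1-\delta})$ (Thm 5.3) |
| Core | $\lceil\varepsilon k\rceil$ | $O(1/\varepsilon)$ (Thm 5.1) | $\Omega(1/\varepsilon)$ (Thm 5.3) |
| EJR+ | $\lceil\varepsilon k\rceil$ | $O(\varepsilon^{-3})$ (Thm 5.7) | not studied here |
| FJR | $\lceil\varepsilon k\rceil$ | $O(\varepsilon^{-4}\sqrt k\log^{3/2}m)$ (Thm 5.5) | $k^{1/2-\delta}$ (Thm 5.6) |
| EJR | $\lceil\varepsilon k\rceil$ | not studied here | every polynomial in $k$ (Thm 5.8) |
| JR | $\lceil\varepsilon k\rceil$ | – | every finite factor (Thm 5.8) |
| Core, party-approval | $0$ | $2$ (Thm 6.1) | $2-\delta$ (Thm 6.1) |

*Table 1: Approximation factors for the optimal quota. Here $m$ is the number of candidates, $\varepsilon>0$ is a small constant, and $\delta\in(0,1)$ is any constant.*

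## 2 Related Work

JR, EJR and the core of approval elections were introduced by Aziz et al. (2017), FJR by Peters, Pierczyński and Skowron (2021), and EJR+ by Brill and Peters (2023). Janson (2018) and Casey and Elkind (2025) studied quotas below $n/k$ that can be guaranteed on all profiles. The approximate core theorem of Jiang, Munagala and Wang (2020) and the exact one of Becker, Greger and Peters (2026) are likewise guarantees relative to $n/k$. We use the latter as a subroutine. The idea of reserving seats for the voters whom a partial committee serves badly appears in the former.

The closest work is that of Becker and Frank (2025), who give hardness results for exact quota minimization and algorithms for restricted domains. Bardal et al. (2025) study the analogous measure for ranked ballots. Other instance-dependent objectives include maximin support, which Cevallos and Stewart (2021) approximate within a constant, and the largest marginal PAV gain (Skowron, 2026). Fang (2026) optimizes an additive core margin on a restricted domain. We are not aware of earlier approximation guarantees relative to the optimal core or FJR quota.

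Munagala, Shen and Wang (2022) estimate the core quota of a *given* committee within a logarithmic factor. Our Lemma 5.4 adapts their rounding argument. The algorithm in Section 6 is a variant of the local search of Aziz et al. (2018), which Brill et al. (2020) used to find core committees in party-approval elections. What is new there is the comparison with the optimum and the matching lower bound.

## 3 Preliminaries

Let $[x]=\{1,\dots,x\}$. There is a set $N$ of $n$ voters and a set $C$ of $m\ge2$ candidates. Voter $v$ approves $A_v\subseteq C$ and has utility $u_v(T)=|A_v\cap T|$ for $T\subseteq C$. We write $N_c$ for the supporters of $c$, and $N(D)=\bigcup_{c\in D}N_c$. For a vector $x$, let $x(T)=\sum_{c\in T}x_c$, and let $s_+=\max(s,0)$. A maximum over the empty set is $0$.

We use one fact about sums of independent $0/1$ random variables.

**Fact 3.1** (Jogdeo and Samuels, 1968). *If the mean of such a sum is at least an integer $\ell$, then the sum is at least $\ell$ with probability at least $1/2$.*

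## 4 Quota-Based Versions of the Axioms

Since we compare committees of different sizes, we measure quotas in voters.

**Definition 4.1.** For $W\subseteq C$, let

$$q_{\rm core}(W)=\max_{T}\frac{|\{v:u_v(W)<u_v(T)\}|}{|T|},\qquad q_{\rm FJR}(W)=\max_{T,\ell}\frac{|\{v:u_v(W)<\ell\le u_v(T)\}|}{|T|},$$

where $T$ ranges over non-empty subsets of $C$ and the *level* $\ell$ over positive integers. Restricting the second maximum to $\ell=|T|$ gives $q_{\rm EJR}(W)$, and restricting it to $\ell=|T|=1$ gives $q_{\rm JR}(W)$. Finally,

$$q_{\rm EJR+}(W)=\max_{c\notin W,\ \ell}\frac{|\{v\in N_c:u_v(W)<\ell\}|}{\ell}.$$

For an axiom $\Phi$ and $k\in[m]$, the *optimal quota* is $q^*_\Phi(k)=\min_{|W|=k}q_\Phi(W)$.

Thus $W$ satisfies $\Phi$ exactly for the quotas above $q_\Phi(W)$. Multiplying by $k/n$ gives the $\alpha$-scale of Becker and Frank. We have $q_{\rm JR}\le q_{\rm EJR}\le q_{\rm FJR}\le q_{\rm core}$, and adding candidates to $W$ increases none of the five quantities.

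An algorithm is a *$\rho$-approximation for $\Phi$ with $r$ extra seats* if it always returns a set $W$ with $|W|\le k+r$ and $q_\Phi(W)\le\rho\,q^*_\Phi(k)$.

We do not impose $|T|\le k$ or $\ell\le k$. At the Hare quota these bounds hold automatically. At smaller quotas, a group that can afford and use $k+1$ seats is evidence that the quota is too low. Under this convention, the optimal core quota of a party-list profile with sufficiently long lists is the $(k+1)$-st largest D'Hondt quotient. Becker and Frank instead restrict the level to $[k]$. Our hardness results hold with or without such caps, whereas our approximation guarantees are for Definition 4.1.

The known worst-case guarantees read as follows.

**Theorem 4.2** (Becker, Greger and Peters, 2026, for the core; Brill and Peters, 2023, for EJR+). *Let $\Phi\in\{\text{core},\text{EJR+}\}$. For every profile with $n\ge1$ voters and every $h\in[m]$, a committee $Y$ of size $h$ with $q_\Phi(Y)<n/h$ can be computed in polynomial time.*

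### 4.1 General Properties

There is a simple way to improve on Theorem 4.2. Elect some candidates outright, and spend the other seats on only part of the electorate.

Fix a committee size $K\le m$. A *split* is a pair consisting of a *kernel* $B\subseteq C$ and a *pool* $P\subseteq N$, where $|B|\le K$, and $P=\emptyset$ if $|B|=K$. With $0/0=0$, its value is

$$\operatorname{val}(B,P)=\max_{c\notin B}|N_c\setminus P|+\frac{|P|}{K-|B|}.$$

**Lemma 4.3.** *Given a split, we can compute in polynomial time a committee $W$ of size $K$ with $q_{\rm core}(W)\le\operatorname{val}(B,P)$.*

*Proof.* Apply Theorem 4.2 to the voters in $P$ with $K-|B|$ seats to obtain $Y$. If $P=\emptyset$, take $Y=\emptyset$. Extend $B\cup Y$ to a committee $W$ of size $K$, and fix $T$.

A pool voter who prefers $T$ to $W$ also prefers it to $Y$, so there are at most $|T||P|/(K-|B|)$ such voters. Every other voter who prefers $T$ to $W$ belongs to $N_c\setminus P$ for some $c\in T\setminus B$. Adding the two counts proves the claim. ∎

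Conversely, every committee with a small core quota has a small pool.

**Lemma 4.4.** *Let $|W|=k\ge1$, $q=q_{\rm core}(W)$ and $a>1$. There is a set $P\subseteq N$ with $|P|\le\frac a{a-1}qk$ and $|N_c\setminus P|\le aq$ for all $c\notin W$.*

*Proof.* Choose $D\subseteq C\setminus W$ to maximize $|N(D)|-aq|D|$, and put $P=N(D)$. Comparing $D$ with $D\cup\{c\}$ gives $|N_c\setminus P|\le aq$. Comparing it with $\emptyset$ gives $q|D|\le|P|/a$. Every voter in $P$ prefers $W\cup D$ to $W$. Hence $|P|\le q(k+|D|)\le qk+|P|/a$. ∎

## 5 Approximating the Optimal Quota

### 5.1 The Core

We search for a good split with the following linear program $\mathrm{LP}(k,\mu)$. The variable $y_c$ indicates that $c$ is outside the kernel, and $z_v$ that $v$ is in the pool.

$$\begin{aligned}\text{minimize }\ &\textstyle\sum_v z_v\\ \text{subject to }\ &\textstyle\sum_c(1-y_c)\le k,&&&&(1)\\ &\textstyle\sum_{v\in N_c}(y_c-z_v)_+\le\mu\,y_c&&\text{for all }c\in C,&&(2)\\ &y_c,z_v\in[0,1].\end{aligned}$$

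The positive parts are expressed by auxiliary variables, and the all-ones vector is feasible. The factor $y_c$ on the right of (2) allows us to round at an arbitrary threshold, and hence without losing seats in expectation.

**Algorithm 1** (input: a profile and a size $K\in[m]$).

1. List the split $(\emptyset,N)$, and the split $(B,\emptyset)$ in which $B$ consists of the $K$ most approved candidates.
2. For every $k\in[K-1]$ and $\mu\in\{0,\dots,n\}$, solve $\mathrm{LP}(k,\mu)$. List all splits of the form $(\{c:y_c<\theta\},\{v:z_v\ge\theta'\})$.
3. Apply Lemma 4.3 to a listed split of minimum value, preferring $(\emptyset,N)$ in case of a tie.

Each program contributes at most $(m+1)(n+1)$ splits, so the running time is polynomial.

**Theorem 5.1.** *Algorithm 1 returns a committee $W$ of size $K$ that is in the core at the Hare quota and satisfies $q_{\rm core}(W)\le(K+1)\,q^*_{\rm core}(K)$. Moreover, for all positive integers $k,r$ with $k+r=K$,*

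$$q_{\rm core}(W)\le\Big(1+\sqrt[3]{k/r}\Big)^3q^*_{\rm core}(k)\le\frac{4(k+r)}r\,q^*_{\rm core}(k).$$

*Proof.* Either the chosen split has value less than $n/K$, or it is $(\emptyset,N)$ and Theorem 4.2 applies directly. In both cases $q_{\rm core}(W)<n/K$.

Let $\sigma$ be the value of the second split in Step 1. If $\sigma>0$, every committee $W'$ of size $K$ omits a candidate $c$ with at least $\sigma$ supporters. All of them prefer $W'\cup\{c\}$ to $W'$. Hence $\sigma\le(K+1)q^*_{\rm core}(K)$, which proves the second claim.

Now let $q=q^*_{\rm core}(k)$. If $q=0$, then $q^*_{\rm core}(K)=0$ and we are done. Otherwise put $s=\sqrt[3]{k/r}$, $a=1+s$ and $\mu=\lfloor aq\rfloor$. An optimal committee of size $k$ and its pool from Lemma 4.4 form an integral solution of $\mathrm{LP}(k,\mu)$. The computed solution therefore satisfies $\sum_vz_v\le\frac a{a-1}qk$.

Draw $\theta$ uniformly from $(0,1)$ and set

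$$B=\{c:y_c<\theta\},\qquad P=\{v:z_v\ge(1-1/a)\theta\}.$$

If $c\notin B$ and $v\in N_c\setminus P$, then $y_c-z_v>y_c/a>0$. By (2), it follows that $|N_c\setminus P|\le a\mu\le a^2q$.

By (1), $\mathbb E|B|\le k$. Furthermore,

$$\mathbb E|P|\le\frac a{a-1}\sum_vz_v\le\frac{a^2}{s^2}qk=\lambda r,\qquad\text{where }\lambda=a^2sq>0.$$

Thus $\mathbb E\big[|P|+\lambda|B|\big]\le\lambda K$, and some $\theta$ gives $|P|\le\lambda(K-|B|)$. For this $\theta$, the pair $(B,P)$ is a listed split of value at most $a^2q+\lambda=(1+s)^3q$. Finally, $(1+s)^3\le4(1+s^3)$ by convexity. ∎

The factor tends to $1$ as $r/k$ grows. The theorem also shows that the rule can perform badly at size $K$ only if the optimal quota drops sharply just before $K$. This cannot happen often.

**Corollary 5.2.** *Fix a profile, $k_0\in[m]$ and $\delta\in(0,1)$. For all but $\delta k_0$ of the sizes $K\in[k_0]$, Algorithm 1 returns a committee with $q_{\rm core}(W)\le\frac{16}\delta(\log_2(nm)+2)\,q^*_{\rm core}(K)$.*

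All proofs missing from the main text are in the appendix. We next show that the rate $k/r$ cannot be improved.

**Theorem 5.3.** *There is a constant $c_0>0$ such that, unless P = NP, none of the core, FJR and EJR has a polynomial-time*

1. *$(c_0/\varepsilon)$-approximation with $\lceil\varepsilon k\rceil$ extra seats, for any fixed $\varepsilon\in(0,c_0]$; or*
2. *$c_0k^{1-\delta}$-approximation with $\lceil k^\delta\rceil$ extra seats, for any fixed $\delta\in(0,1)$.*

*This holds even if every voter approves at most three candidates.*

The reduction is from vertex cover. Each voter associated with an edge approves its endpoints and has a separate third candidate who must be elected. If the edge is covered, she can improve only by paying for that candidate as well. If it is uncovered, all voters of the edge can share the cost of its two endpoints.

### 5.2 Full Justified Representation

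Lemma 4.4 does not carry over to FJR, because the voters who prefer $W\cup D$ may improve at many different levels. We instead bound the number of badly served voters level by level. The pool can absorb about $\sqrt k$ levels. A claim at any higher level requires at least $\sqrt k$ candidates, which dilutes it by the same factor.

We first express stability at one level through prices.

**Lemma 5.4.** *Let $\ell\ge1$, and let $S$ be a set of voters who each approve at least $\ell$ candidates. Suppose that for every $T\subseteq C$, at most $q|T|$ voters in $S$ have $u_v(T)\ge\ell$. Then there are prices $p_{vc}\ge0$ such that*

- *$\sum_{c\in F}p_{vc}\ge1$ for all $v\in S$ and all $F\subseteq A_v$ with $|F|=\ell$; and*
- *$\sum_{v\in S}p_{vc}\le2(1+\ln m)q$ for all $c\in C$.*

**Theorem 5.5.** *For every rational $\varepsilon\in(0,1]$, FJR has a polynomial-time $O(\varepsilon^{-4}\sqrt k\log^{3/2}m)$-approximation with $\lceil\varepsilon k\rceil$ extra seats.*

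*Proof.* Let $K=k+\lceil\varepsilon k\rceil$ and $\beta=\varepsilon/8$. We may assume $K<m$, since otherwise we elect everyone.

*A fractional committee.* Use variables $x_c\in[0,1]$ with $x(C)\le k$. For every voter $v$ and $\ell\in[|A_v|]$, use variables $z_{v\ell}\in[0,1]$ and $p_{v\ell c}\ge0$. Minimize $t\ge0$ subject to

$$\begin{aligned}&\textstyle\sum_{c\in A_v}\min(x_c,z_{v\ell})\ge\ell z_{v\ell}&&\text{for all }v,\ell,&&(3)\\ &\textstyle\sum_{c\in F}p_{v\ell c}\ge1-z_{v\ell}&&\text{for all }v,\ell\text{ and }F\subseteq A_v\text{ with }|F|=\ell,&&(4)\\ &\textstyle\sum_vp_{v\ell c}\le t&&\text{for all }c,\ell.&&(5)\end{aligned}$$

Constraint (3) can be linearized and (4) can be separated by sorting, so the program is solvable in polynomial time.

Let $W^*$ be an optimal committee. Take $x$ to be its indicator vector, and set $z_{v\ell}=1$ if $u_v(W^*)\ge\ell$ and $z_{v\ell}=0$ otherwise. At each level $\ell$, Lemma 5.4 supplies prices for the voters with $u_v(W^*)<\ell\le|A_v|$. Hence the optimum satisfies $t\le2(1+\ln m)\,q^*_{\rm FJR}(k)$.

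From an optimal solution of the program, define

$$x'_c=\min\Big(1,\frac{x_c}{1-\beta}\Big),\qquad\tau_v=\lfloor x'(A_v)\rfloor.$$

We regard $\tau_v$ as the target utility of $v$. If $z_{v\ell}\ge1-\beta$, then (3) gives $x'(A_v)\ge\sum_{c\in A_v}\min(1,x_c/z_{v\ell})\ge\ell$. Thus $\tau_v<\ell$ implies $1-z_{v\ell}>\beta$. By (4) and (5), for all $T$ and $\ell$,

$$|\{v:\tau_v<\ell\le u_v(T)\}|\le t|T|/\beta.\tag{6}$$

*The kernel.* Let $B=\{c:x'_c\ge1-\beta\}$. Then $|B|\le k/(1-\beta)^2\le(1+\varepsilon/2)k$. Call $v$ *short* if her deficit $d_v=\tau_v-u_v(B)$ is positive. A short voter has $x'(A_v\setminus B)\ge d_v$ and $d_v\le2k$.

We show that a single set of $O(k/\beta)$ candidates lifts many short voters above their targets. For the analysis only, let $T$ contain each $c$ independently with probability $\min(1,x'_c/\beta)$. Then $B\subseteq T$ and $\mathbb E|T|\le2k/\beta$. For a short voter $v$, let $e_v=\mathbb E\,u_v(T\setminus B)$.

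Each $c\notin B$ is included with probability at least $(1+\beta)x'_c$, so $e_v\ge(1+\beta)d_v$. We also have $e_v\ge d_v+1$. To see this, let $j$ be the number of candidates in $A_v\setminus B$ with $x'_c\ge\beta$. If $j>d_v$, the claim is immediate. Otherwise,

$$e_v\ge j+\frac{d_v-j(1-\beta)}\beta=2j+\frac{d_v-j}\beta\ge2d_v\ge d_v+1.$$

Put $g_v=\max(1,\lfloor\beta d_v\rfloor)$, so that $\beta d_v/2\le g_v\le d_v$. Let $I_v=\{\tau_v+1,\dots,\tau_v+g_v\}$. By Fact 3.1, $u_v(T)\ge\tau_v+g_v$ with probability at least $1/2$. Taking expectations in (6) shows that

$$\text{each level lies in }I_v\text{ for at most }M:=4tk/\beta^2\text{ short voters }v.\tag{7}$$

Now fix a level $\ell$ and a voter with $u_v(B)<\ell\le\tau_v$. Every $\ell'\in I_v$ satisfies $1\le\ell'-\ell\le2d_v\le4k$. Consequently,

$$\sum_{\ell'\in I_v}\frac1{\ell'-\ell}\ge\frac{g_v}{2d_v}\ge\frac\beta4.$$

By (7), the sum of the left-hand sides over all such voters is at most $MH$, where $H=\sum_{i=1}^{4k}1/i$. Therefore, for every $\ell$,

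$$|\{v:u_v(B)<\ell\le\tau_v\}|\le M':=4MH/\beta.\tag{8}$$

*The pool.* Let $L=\lceil\sqrt{kH}\rceil$, and let $P$ consist of the short voters with $u_v(B)<L$. Since $\tau_v+1\in I_v$, (7) shows that at most $LM$ of them have $\tau_v<L$. By (8) at level $L$, at most $M'$ of them have $\tau_v\ge L$.

Apply Theorem 4.2 for the core to $P$ with $h=K-|B|\ge\varepsilon k/2$ seats to obtain $Y$. If $P=\emptyset$, take $Y=\emptyset$. Return $W=B\cup Y$.

Fix $T$ and $\ell$. Every voter with $u_v(W)<\ell\le u_v(T)$ belongs to one of three classes.

- She has $\tau_v<\ell$. By (6), there are at most $t|T|/\beta$ such voters.
- She is in $P$. Then she prefers $T$ to $Y$, and there are at most $(LM+M')|T|/h$ such voters.
- She has $L\le u_v(B)<\ell\le\tau_v$. This requires $|T|\ge\ell>L$, so by (8) there are at most $M'|T|/L$ such voters.

Hence

$$q_{\rm FJR}(W)\le\frac t\beta+\frac{LM+M'}h+\frac{M'}L=O\big(\varepsilon^{-4}\,t\sqrt{kH}\big).$$

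The theorem follows from $H=O(\log m)$ and the bound on $t$. ∎

The square root is unavoidable, even with many more seats.

**Theorem 5.6.** *Fix an integer $\gamma\ge1$ and $\delta>0$. Unless P = NP, FJR has no polynomial-time $k^{1/2-\delta}$-approximation that uses at most $\gamma k$ seats. This holds on instances of size polynomial in $k$.*

The reduction arranges the voters in roughly $\sqrt k$ layers whose utilities lie in disjoint ranges. Different layers cannot join in one FJR claim, but together they are too many to be served by the extra seats.

### 5.3 EJR+, EJR, and JR

For EJR+, a kernel and a pool again suffice once we add a rounded copy of the remaining fractional committee. For EJR and JR, extra seats do not yield any polynomial factor.

**Theorem 5.7.** *For every rational $\varepsilon\in(0,1]$, EJR+ has a polynomial-time $O(\varepsilon^{-3})$-approximation with $\lceil\varepsilon k\rceil$ extra seats.*

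**Theorem 5.8.** *Fix an integer $\gamma\ge1$. Unless P = NP, no polynomial-time algorithm using at most $\gamma k$ seats approximates EJR within a factor polynomial in $k$, or JR within any finite factor.*

## 6 Restricted Domains: Party-Approval Elections

The reduction behind Theorem 5.3 uses that each candidate can be elected only once. In a *party-approval election* (Brill et al., 2020), the elements of $C$ are parties that can fill any number of seats. Committees and deviations are multisets, and utilities count multiplicities. Ballots remain arbitrary. Here no extra seats are needed.

**Theorem 6.1.** *In party-approval elections, the core has a polynomial-time 2-approximation without extra seats. Unless P = NP, no smaller constant is achievable.*

*Proof of the upper bound.* The PAV score of $W$ is $\sum_v\sum_{i=1}^{u_v(W)}1/i$. Start with any committee $W$ of size $k$. Let $c$ attain

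$$\Delta=\max_{c\in C}\sum_{v\in N_c}\frac1{u_v(W)+1}.$$

Let $X=W+c$, and let $n_X$ be the number of voters with $u_v(X)\ge1$. If $\Delta\le2n_X/(2k+1)$, stop. Otherwise, remove from $X$ a seat whose removal lowers the score least, and repeat with the resulting committee.

The losses from removing each of the $k+1$ seats sum to $n_X$. An iteration therefore increases the score by at least

$$\Delta-\frac{n_X}{k+1}>\frac{n_X}{(2k+1)(k+1)},$$

where $n_X\ge1$ because $\Delta>0$. The score never exceeds $nk$, so the search ends in polynomial time.

For any $T$, the number of voters who prefer $T$ to the final committee $W$ is at most $\sum_vu_v(T)/(u_v(W)+1)\le\Delta|T|$. On the other hand, let $W^*$ be optimal. The multiset $W^*+X$ has size $2k+1$, and $n_X$ voters prefer it to $W^*$. Hence

$$q_{\rm core}(W)\le\Delta\le\frac{2n_X}{2k+1}\le2q^*_{\rm core}(k).\qquad∎$$

## 7 Conclusion

Core stability can be achieved at a quota adapted to the profile, at a cost of order $k/r$ with $r\le k$ extra seats. Relaxing the core to FJR, EJR or JR makes the optimum harder to approach. The reason is that these axioms overlook more deviations, so a well-hidden committee can attain a much smaller quota.

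Several questions remain. We have not determined the leading constant in the trade-off for the core, nor whether the logarithmic factors for FJR are necessary. For FJR with $o(k)$ extra seats, we do not know the correct exponent. Finally, our algorithms do not cover the variant in which deviations are capped at $k$ candidates.

## A Omitted Proofs

### A.1 Approximation Results

**Proof of Corollary 5.2.** Put $\Lambda=\log_2(nm)+2$ and $r=\lfloor\delta k_0/\Lambda\rfloor$. If $r=0$, then $k_0<\Lambda/\delta$, and the factor $K+1$ from Theorem 5.1 suffices.

Otherwise, call $K$ *bad* if $K\le r$ or $q^*_{\rm core}(K-r)>2q^*_{\rm core}(K)$. The function $q^*_{\rm core}$ is non-increasing, with values in $\{0\}\cup[1/m,n]$. In each residue class modulo $r$, the bad sizes consist of the first size, at most $\log_2(nm)$ drops between positive values, and at most one drop to zero. Thus at most $r\Lambda\le\delta k_0$ sizes are bad. For every other size, Theorem 5.1 gives the factor $8K/r\le16\Lambda/\delta$. ∎

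**Proof of Lemma 5.4.** Consider the linear program that minimizes $\max_c\sum_vp_{vc}$ subject to the first condition. By duality, it suffices to prove

$$\sum_vy_v\le2(1+\ln m)\,q\,x(C)$$

whenever $x_c,\omega_{vF}\ge0$ satisfy $\sum_{F\ni c}\omega_{vF}\le x_c$ for all $v\in S$ and $c\in C$. Here $F$ ranges over the $\ell$-subsets of $A_v$, and $y_v=\sum_F\omega_{vF}$.

Scale so that $\max_vy_v=1$; the case $y=0$ is trivial. Replacing $x_c$ by $\min(1,x_c)$ preserves the constraints and only strengthens the claim. The constraints imply $\sum_{c\in A_v}\min(x_c,y_v)\ge\ell y_v$. In particular, $x(C)\ge1$.

Draw $\theta$ uniformly from $(0,1)$, and then include each $c$ in $T$ independently with probability $\min(1,x_c/\theta)$. Given any $\theta\le y_v$, the mean of $u_v(T)$ is at least $\ell$. By Fact 3.1, $\Pr[u_v(T)\ge\ell]\ge y_v/2$. The hypothesis and Jensen's inequality now give

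$$\frac12\sum_vy_v\le q\,\mathbb E|T|=q\sum_{c:\,x_c>0}x_c\Big(1+\ln\frac1{x_c}\Big)\le q\,x(C)\Big(1+\ln\frac m{x(C)}\Big).$$

The claim follows since $x(C)\ge1$. ∎

**Proof of Theorem 5.7.** Let $\beta=\varepsilon/8$, and assume again that $K=k+\lceil\varepsilon k\rceil<m$. Minimize $t$ over $x\in[0,1]^C$ with $x(C)\le k$, subject to

$$\sum_{v\in N_c}\Big(1-x_c-\frac{x(A_v)}\ell\Big)_+\le t\ell\qquad\text{for all }c\in C\text{ and }\ell\in[\lceil k/\beta\rceil].$$

The indicator vector of an optimal committee shows that $t\le q^*_{\rm EJR+}(k)$.

Put $\mu_v=x(A_v)\le k$ and $B=\{c:x_c\ge1-2\beta\}$. For $c\notin B$ and $s\ge1$, use the constraint with $\ell=\lceil\min(s,k)/\beta\rceil\le2s/\beta$. Every supporter with $\mu_v\le s$ contributes at least $\beta$, so

$$|\{v\in N_c:\mu_v\le s\}|\le2ts/\beta^2.\tag{9}$$

If $t=0$, no candidate outside $B$ has a supporter. We then return $B$, whose size is at most $k/(1-2\beta)\le K$. Assume $t>0$.

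Let $Z$ contain $B$, and each other candidate $c$ independently with probability $x_c$. Then $\mathbb E|Z|\le k/(1-2\beta)\le(1+\varepsilon/2)k$. Define

$$P=\{v:\mu_v\ge1\text{ and }u_v(Z)<\mu_v/4\}.$$

Since $\mathbb E\,u_v(Z)\ge\mu_v$, the Chernoff bound gives $\Pr[v\in P]\le e^{-\mu_v/4}$. A voter can belong to $P$ only if $x(A_v\setminus B)\ge\mu_v-u_v(B)\ge1/2$. With (9), this yields

$$\mathbb E|P|\le2\sum_{c\notin B}x_c\sum_{v\in N_c}e^{-\mu_v/4}\le\frac{4tk}{\beta^2}\sum_{s=1}^\infty se^{-(s-1)/4}\le\frac{84tk}{\beta^2}.$$

For $\lambda=21t/\beta^3$, we obtain $\mathbb E\big[|P|+\lambda|Z|\big]\le\lambda K$. The conditional distribution of each $u_v(Z)$ can be computed by dynamic programming. The method of conditional expectations therefore finds a set $Z$ with $|P|\le\lambda(K-|Z|)$.

If $P=\emptyset$, let $W=Z$. Otherwise, apply Theorem 4.2 for EJR+ to $P$ with $K-|Z|$ seats, and let $W$ be the union of the result with $Z$.

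Fix $c\notin W$ and $\ell$, and consider the supporters of $c$ with $u_v(W)<\ell$. At most $\lambda\ell$ of them lie in $P$. The others have $\mu_v\le4\ell$, so by (9) there are at most $8t\ell/\beta^2$ of them. Hence $q_{\rm EJR+}(W)\le\lambda+8t/\beta^2=O(\varepsilon^{-3}t)$. ∎

### A.2 Complexity Results

In each reduction, we bound the optimal quota from above on yes-instances. On no-instances, we show that every permitted output has a large violation, witnessed by a set $T$ from an explicit list of polynomial length. Running an approximation algorithm and checking this list therefore distinguishes the two cases. All witnesses have size at most $k$.

**Proof of Theorem 5.3.** There is a constant $\eta>0$ for which the following is NP-hard: given a graph $(V,E)$ and $\kappa\le\min(|V|,|E|)$, distinguish whether it has a vertex cover of size $\kappa$, or none of size at most $\kappa+\eta|E|$. This is the gap version of vertex cover on bounded-degree graphs (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). We may assume that $|E|$ is large.

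Let $w\ge1$ be an integer. The candidates are the vertices and, for each $e\in E$ and $i\in[w]$, a candidate $p_{e,i}$. Voter $(e,i)$ approves $p_{e,i}$ and both endpoints of $e$. A further $w$ voters approve only $p_{e,i}$. Set $k=w|E|+\kappa$, so that $w|E|\le k\le2w|E|$.

On a yes-instance, elect a vertex cover and all candidates $p_{e,i}$. Only the voters $(e,i)$ can improve, and each of them needs all three of her candidates to do so. In particular, she needs $p_{e,i}$. At most $|T|$ voters thus prefer any set $T$, and $q^*_{\rm core}(k)\le1$.

On a no-instance, let $|W|\le k+\eta|E|$. If $W$ omits some $p_{e,i}$, then $q_{\rm JR}(W)\ge w$. Otherwise, $W$ leaves an edge uncovered. Its $w$ voters have utility $1$ and share its two endpoints, so $q_{\rm EJR}(W)\ge w/2$. Hence, with at most $\eta|E|$ extra seats, any factor below $w/2$ is NP-hard for all three axioms.

Put $c_0=\eta/33$. For part 1, take $w=\lfloor\eta/(4\varepsilon)\rfloor$. Then $\lceil\varepsilon k\rceil\le\eta|E|$ and $w/2\ge\eta/(16\varepsilon)$. For part 2, take

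$$w=\left\lfloor\frac{(\eta|E|/2)^{1/\delta}}{2|E|}\right\rfloor.$$

Then $\lceil k^\delta\rceil\le\eta|E|\le8k^\delta$, and $w/2\ge k/(4|E|)\ge\eta k^{1-\delta}/32$. ∎

**Proof of Theorem 5.6.** We may assume $\delta<1/2$. Set cover is NP-hard to approximate within every constant (Bellare et al., 1993). Specifically, given a universe $U$, a family $\mathcal F$ and $\kappa\le|\mathcal F|$, it is NP-hard to distinguish whether there is a cover of size $\kappa$, or none of size at most $4\gamma\kappa$.

Let $\nu=|U|+|\mathcal F|$, let $R\ge8\gamma\nu$ be an integer, and put $G=8\gamma\kappa R$. There are three kinds of candidates:

- a copy of $\mathcal F$ for every $(i,j)\in[R]^2$;
- a *test* candidate $t_{g,j}$ for every $g\in[G]$ and $j\in[R]$;
- *base* candidates $b_1,\dots,b_{\nu G}$.

For every $g\in[G]$, $(i,j)\in[R]^2$ and $e\in U$, there is a voter in *layer* $g$. She approves $b_1,\dots,b_{\nu g}$, the test candidate $t_{g,j}$, and the sets in copy $(i,j)$ that contain $e$. Her ballot has size at most $\nu(g+1)$. Set $k=\kappa R^2+\nu G\le2\kappa R^2$.

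On a yes-instance, elect all base candidates and a cover in every copy. A voter in layer $g$ then has utility at least $\nu g+1$. If she is counted for a pair $(T,\ell)$, then $\nu g+2\le\ell\le\nu(g+1)$. Thus $\ell$ determines her layer, and she approves a set candidate in $T$. Each set candidate has at most $\nu$ supporters per layer, so $q^*_{\rm FJR}(k)\le\nu$.

On a no-instance, let $|W|\le\gamma k\le2\gamma\kappa R^2$. At least $R^2/2$ copies contain at most $4\gamma\kappa$ members of $W$, and each of these has an uncovered element. Some layer $g$ has at most $|W|/G\le R/4$ elected test candidates. These concern at most $R^2/4$ copies. Hence at least $R^2/4$ voters of layer $g$ have utility at most $\nu g$.

The set $T=\{b_1,\dots,b_{\nu g},t_{g,1},\dots,t_{g,R}\}$ gives each of them utility $\nu g+1$. Its size is at most $\nu G+R\le9\gamma\nu^2R$. Therefore $q_{\rm FJR}(W)\ge R/(36\gamma\nu^2)$.

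The two cases differ by a factor of at least $R/(36\gamma\nu^3)$, while $k^{1/2-\delta}\le\sqrt{2\nu}\,R^{1-2\delta}$. Taking $R$ to be a sufficiently large fixed power of $\nu$ completes the proof. ∎

**Proof of Theorem 5.8.** We have $q_{\rm JR}(W)=0$ exactly if $W$ meets every non-empty ballot. A finite factor for JR would therefore give a $\gamma$-approximation for set cover.

For EJR, fix an integer $j\ge1$. We exclude the factor $k^{j-1}$. By Dinur et al. (2005), for a sufficiently large constant $f$, it is NP-hard to distinguish whether an $f$-uniform hypergraph $(V,E)$ has a vertex cover of size $\kappa$, or none of size at most $2\gamma j\kappa$.

Let $\nu=|V|+|E|$, let $R$ be a positive integer, and put $k=j\kappa R$. Give each vertex $j$ blocks of $R$ candidates, and add a test block of $\gamma k+1$ candidates. For each edge, create one voter for every way of approving one test candidate and one candidate from each of the $fj$ blocks of its vertices. This gives $s=R^{fj}(\gamma k+1)$ voters per edge.

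On a yes-instance, elect all blocks of a vertex cover. Every voter has utility at least $j$, so an EJR violation requires $j+1$ commonly approved candidates. They must lie in distinct blocks, each of size at least $R$. Hence $q^*_{\rm EJR}(k)\le\nu s/R^{j+1}$.

On a no-instance, let $|W|\le\gamma k$. At most $2\gamma j\kappa$ vertices have a block of which more than half is elected. Some edge avoids all these vertices, and some test candidate is unelected. That candidate has at least $(R/2)^{fj}$ supporters with utility $0$. Hence $q_{\rm EJR}(W)\ge(R/2)^{fj}$.

The two cases differ by a factor of at least

$$\frac{R^{j+1}}{2^{fj}\nu(\gamma k+1)}\ge\frac{R^j}{2^{fj+1}\gamma j\nu^2}.$$

For $R$ a sufficiently large fixed power of $\nu$, this exceeds $(j\nu R)^{j-1}\ge k^{j-1}$. The instance has polynomial size because $f$ and $j$ are constants. ∎

### A.3 Restricted Domains

**Proof of the lower bound in Theorem 6.1.** Fix $d\ge3$. Deciding whether a universe $U$, with $|U|$ divisible by $d$, has an exact cover from a given family of $d$-element sets is NP-hard. This follows from three-dimensional matching (Karp, 1972) by duplicating a coordinate.

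Take $M=d(d-1)$ disjoint copies of an instance, and let the elements be the voters. Each set is a party approved by its elements. In addition, for every group of $d-1$ voters, create a *test* party approved by exactly that group. Set $k=n/d$.

On a yes-instance, exact covers give every voter utility $1$. An improving voter needs utility $2$, and each seat is approved by at most $d$ voters. Thus $q^*_{\rm core}(k)\le d/2$.

On a no-instance, consider any committee $W$ of size $k$. Let $\tau$ be its number of test seats, $a$ the number of copies in which two of its set seats overlap, and $z$ the number of voters with utility $0$. Since $dk=n$, counting approvals gives $z\ge\tau+a$. In each of the other $M-a$ copies, the set seats miss an element, so $z\ge M-a-(d-1)\tau$. Together,

$$M\le z+a+(d-1)\tau\le dz.$$

Hence $z\ge d-1$. Some test party is then approved by $d-1$ voters with utility $0$, and $q_{\rm core}(W)\ge d-1$. The two cases differ by a factor of $2-2/d$, and $d$ was arbitrary. ∎
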